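# Consensus seeking gradient descent flows on hypersurfaces: exact conditions and the role of dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the gradient descent flow for consensus on closed analytic hypersurfaces. A sufficient condition of Markdahl for almost global convergence is replaced by a weaker one, which is necessary and sufficient for all non-consensus equilibria to be exponentially unstable on all connected graphs. We prove almost global convergence on the boundary of every convex body with $SO(3)$ symmetry, without any curvature bound. For surfaces in $\mathbb R^3$, where the earlier condition admits only spheres, we characterize the absence of stable non-consensus equilibria by a convex problem in 27 unknowns. Almost global convergence holds on an explicit family of arbitrarily elongated convex surfaces. It fails on every ellipsoid in $\mathbb R^3$ that is not a sphere.

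## I. Introduction

Agents whose states are directions, attitudes or positions on a curved body have to agree without leaving a manifold. A basic protocol lets them descend the sum of squared distances between neighbors [1]. We call a manifold *synchronizing* if this protocol reaches consensus from almost every initial condition on every connected weighted graph.

Spheres of dimension at least two are synchronizing [2], as are simply connected Stiefel manifolds [3]. Multiply connected closed manifolds are not [4]. Consensus is locally asymptotically stable on every closed analytic manifold [5]. For hypersurfaces, the strongest published global result known to us is due to Markdahl [6]. His hypothesis forces convexity. He leaves open whether boundaries of convex sets are synchronizing in general, and names the vanishing of the quadratic Taylor term as an obstacle.

This paper improves that result in three ways. Theorem 4 contains it and gives the exact condition under which linearization proves almost global convergence. Theorem 5 goes beyond linearization, and covers all convex analytic hypersurfaces of revolution of dimension at least three. Theorems 7 and 8 treat surfaces in $\mathbb R^3$. They give a finite-dimensional criterion, synchronizing surfaces other than spheres, and a negative answer to the question on convex sets.

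Several tools are borrowed. Summing second variations over a family of fields goes back to Lawson and Simons [7] and Leung [8], and is applied to graphs in [2], [3], [6], [9]. Our separation arguments resemble the duality between stresses and second-order flexes in rigidity theory [10]. The passage from a continuum local minimum to a discrete one follows Kohn and Sternberg [11].

## II. Preliminaries

Throughout, $\mathcal M\subset\mathbb R^{n+1}$ is a closed connected analytic hypersurface. It is the zero set of a function $c$ that is analytic near $\mathcal M$, with $\nabla c$ nonzero and pointing outward. Write $\mathbf n=\nabla c/\|\nabla c\|$ and $\Pi=I-\mathbf n\mathbf n^\top$. Matrices carry the Frobenius norm.

**Definition 1.** A set of equilibria is almost globally asymptotically stable (AGAS) if it is Lyapunov stable and attracts all initial conditions outside a null set. An equilibrium is *exponentially unstable* if its linearization has a positive eigenvalue.

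We use three facts about gradient descent flows of analytic functions on closed analytic manifolds.

- **(F1)** Every trajectory converges to a single equilibrium [12].
- **(F2)** The initial conditions that converge to exponentially unstable equilibria form a null set [13].
- **(F3)** An equilibrium is Lyapunov stable if and only if it is a local minimizer [14].

## III. Distributed control design

Consider a connected graph on $N\ge2$ nodes with edge set $\mathcal E$, weights $a_{ij}>0$ and Laplacian $(Lx)_i=\sum_ja_{ij}(x_i-x_j)$. The disagreement function is
$$V(x)=\tfrac12\sum_{\{i,j\}\in\mathcal E}a_{ij}\|x_i-x_j\|^2,\qquad x\in\mathcal M^N.$$
Its zero set is the consensus manifold $\mathcal C$.

**Algorithm 2** ([1], [6])**.** The agents follow the gradient descent flow of $V$,
$$\dot x_i=-(Lx)_i+\lambda_i\nabla c(x_i),\qquad \lambda_i=\frac{\langle (Lx)_i,\nabla c(x_i)\rangle}{\|\nabla c(x_i)\|^2}.\tag{1}$$

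Thus $\mathcal M$ is synchronizing if $\mathcal C$ is AGAS for (1) on every connected weighted graph.

## IV. Almost global asymptotic stability

### A. Local stability

The set $\mathcal C$ is Lyapunov stable because $V$ is nonincreasing. At an equilibrium, the linearization of (1) is minus the Hessian of $V$. The quadratic form of this Hessian is
$$\mathcal H(w)=\sum_{\{i,j\}\in\mathcal E}a_{ij}\|w_i-w_j\|^2-\sum_i\lambda_i\langle w_i,\nabla^2c(x_i)w_i\rangle,\qquad w_i\in T_{x_i}\mathcal M.\tag{2}$$

### B. Main results

Let $H=\operatorname{tr}(\Pi\nabla^2c\,\Pi)/\|\nabla c\|$ be the sum of the principal curvatures $\kappa_l$. The hypothesis of [6] is
$$\langle\mathbf n(y),\mathbf n(\tilde y)\rangle^2+H(y)\langle y-\tilde y,\mathbf n(y)\rangle>1\quad\text{for all }y\ne\tilde y\text{ in }\mathcal M.\tag{3}$$
Letting $\tilde y\to y$ along a principal direction gives $2\kappa_l^2\le\kappa_lH$. For $n=2$ these two inequalities add up to $(\kappa_1-\kappa_2)^2\le0$, so only spheres qualify. For larger $n$, (3) excludes flat points and strongly oblate spheroids.

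**Assumption 3.** For each finite $\mathcal F\subset\mathcal M$ there are $m\in\mathbb N$, matrices $\Phi(y)\in\mathbb R^{(n+1)\times m}$ with columns in $T_y\mathcal M$, and vectors $Z(y)\in\mathbb R^{n+1}$, such that
$$\langle Z,\nabla c\rangle=\operatorname{tr}(\Phi^\top\nabla^2c\,\Phi)\quad\text{on }\mathcal F,\tag{4}$$
$$\|\Phi(y)-\Phi(\tilde y)\|^2<\langle Z(y)-Z(\tilde y),y-\tilde y\rangle\quad\text{for }y\ne\tilde y\text{ in }\mathcal F.\tag{5}$$

Condition (3) implies Assumption 3. Indeed, take $\Phi=\Pi$ and $Z=H\mathbf n$, and add (3) to its copy with $y,\tilde y$ exchanged.

**Theorem 4.** *Assumption 3 holds if and only if, for every connected weighted graph, every equilibrium outside $\mathcal C$ is exponentially unstable. In that case $\mathcal M$ is synchronizing.*

**Theorem 5.** *Let $n\ge2$. Suppose that $\mathcal M$ bounds a convex set that is invariant under $SO(3)$ acting on three coordinates. Then $\mathcal M$ is synchronizing. In particular, every convex analytic hypersurface of revolution with $n\ge3$ is synchronizing.*

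Now let $n=2$. By [4], only surfaces homeomorphic to a sphere can be synchronizing. The orientation-preserving conformal maps of such a surface form a group $G\cong PSL_2(\mathbb C)$, which acts analytically. Its Lie algebra $\mathfrak g$ is the six-dimensional space of conformal vector fields. A field acts on a function of several points by moving all of them simultaneously. Put $\rho(y,\tilde y)=\|y-\tilde y\|^2$.

**Definition 6.** A *certificate* is an operator $\mathcal L=X_1^2+\dots+X_m^2+X_0$, with all $X_k\in\mathfrak g$, such that $\mathcal L\rho\le0$ and $\mathcal L\rho\not\equiv0$. It is *strict* if $\mathcal L\rho<0$ whenever $y\ne\tilde y$.

The operator $\mathcal L$ depends linearly on a positive semidefinite $6\times6$ matrix and a vector in $\mathbb R^6$. These are the 27 unknowns.

**Theorem 7.** *Let $\mathcal M\subset\mathbb R^3$ be homeomorphic to a sphere. Every Lyapunov stable equilibrium lies in $\mathcal C$, for all connected weighted graphs, if and only if $\mathcal M$ has a certificate. If it has none, it is not synchronizing. If it has a strict one, it is synchronizing.*

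For $p,q>0$ define, up to similarity, the surface $\mathcal S_{p,q}$ with points $(r(t)e^{i\theta},z(t))$, $t\in\mathbb R$, by
$$\frac{r'}{r}=u:=\frac{e^{-2t}+p-e^{2t}-q}{e^{-2t}+p+e^{2t}+q},\qquad \frac{z'}{r}=v:=\sqrt{1-u^2}.\tag{6}$$
Near $t=-\infty$, both $re^{-t}$ and $z$ are analytic in $e^{2t}$, and similarly at the other end. Adding two poles therefore gives a closed analytic surface. It is strictly convex because $u$ decreases strictly. The surface $\mathcal S_{1,1}$ is a sphere.

**Theorem 8.**

1. *Every synchronizing surface of revolution in $\mathbb R^3$ is similar to some $\mathcal S_{p,q}$.*
2. *The surface $\mathcal S_{B,B}$ is synchronizing for every $B\ge1/3$. So is $\mathcal S_{p,q}$ for all $(p,q)$ near $(1,1)$.*
3. *An ellipsoid in $\mathbb R^3$ is synchronizing if and only if it is a sphere.*

For $B>1$, the metric of $\mathcal S_{B,B}$ is the sausage metric of [15], also known from the King–Rosenau Ricci flow. The ratio of its length to its width tends to infinity with $B$.

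Two points are not settled here. We do not decide which of the remaining $\mathcal S_{p,q}$ have certificates, nor whether a non-strict certificate always implies AGAS.

### C. Positive eigenvalues

*Proof of Theorem 4.* At an equilibrium, $(Lx)_i=\lambda_i\nabla c(x_i)$. Hence
$$\sum_{\mathcal E}a_{ij}\langle Z_i-Z_j,x_i-x_j\rangle=\sum_i\lambda_i\langle Z_i,\nabla c(x_i)\rangle.$$
If (4) holds, summing (2) over the columns $\Phi^k$ of $\Phi$ gives
$$\sum_k\mathcal H(\Phi^k)=\sum_{\mathcal E}a_{ij}\big(\|\Phi_i-\Phi_j\|^2-\langle Z_i-Z_j,x_i-x_j\rangle\big).\tag{7}$$
Under (5), this is negative outside $\mathcal C$. Such equilibria are therefore exponentially unstable, and (F1), (F2) give AGAS.

Conversely, suppose that Assumption 3 fails for $\mathcal F$. To each $(\Phi,Z)$ satisfying (4), associate the vector, indexed by pairs in $\mathcal F$, of right sides minus left sides of (5). These vectors form a convex cone. Indeed, one can concatenate the matrices $\Phi$ while adding the vectors $Z$, and one can scale by $(\sqrt s\,\Phi,sZ)$.

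This cone misses the open positive orthant. Some nonzero weight vector $a\ge0$ therefore has nonpositive inner product with all its elements. Place one agent at each point of $\mathcal F$ and use these weights. Taking $\Phi=0$ and arbitrary tangent $Z$ shows that the configuration is an equilibrium. Taking $\Phi$ with one arbitrary tangent column in (7) gives $\mathcal H\ge0$. Restricting to a connected component that contains an edge yields a non-consensus equilibrium that is not exponentially unstable. ∎

## V. Convexity

This section proves Theorem 5. Take $c$ to be the signed distance to $\mathcal M$, which is $SO(3)$ invariant. Let $\xi\in\mathbb R^3$ denote the rotated coordinates. Then $\nabla_\xi c=\mu\xi$ for an analytic function $\mu$.

A compact analytic hypersurface contains no segment. Convexity thus gives $\langle y-\tilde y,\nabla c(y)\rangle>0$ for distinct $y,\tilde y\in\mathcal M$. Consequently $\lambda_i\ge0$, with equality only if all neighbors of agent $i$ are at $x_i$. Comparing a point with its image under $\xi\mapsto-\xi$ shows that $\mu>0$ where $\xi\ne0$, so $\mu\ge0$ on $\mathcal M$. By (1),
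$$\dot\xi=-L\xi+\Lambda(x)\xi,\qquad\Lambda=\operatorname{diag}(\lambda_i\mu(x_i))\ge0.\tag{8}$$

### A. Convex sets with symmetry

**Proposition 9.** *An equilibrium outside $\mathcal C$ with $\mathcal H\ge0$ has $\xi_i=0$ for all $i$, and $\Lambda=0$.*

*Proof.* Put $r_i=\|\xi_i\|$ and $\Phi_i=r_iI_3-\xi_i\xi_i^\top/r_i$, with $\Phi_i=0$ if $r_i=0$. Vectors of $\mathbb R^3$ orthogonal to $\xi_i$ are tangent at $x_i$, and $\nabla^2c$ restricts to $\mu I$ on them.

Let $\theta_{ij}$ be the angle between $\xi_i$ and $\xi_j$, chosen arbitrarily if one of them vanishes. By (8), $\sum_i\Lambda_ir_i^2=\sum_{\mathcal E}a_{ij}\|\xi_i-\xi_j\|^2$. Therefore
$$\begin{aligned}\sum_{k=1}^3\mathcal H(\Phi^k)&=2\sum_{\mathcal E}a_{ij}\big(r_i^2+r_j^2-r_ir_j(1+\cos^2\theta_{ij})\big)-2\sum_i\Lambda_ir_i^2\\&=-2\sum_{\mathcal E}a_{ij}r_ir_j(1-\cos\theta_{ij})^2.\end{aligned}$$
Since $\mathcal H\ge0$, every term of the last sum vanishes, and each $\Phi^k$ lies in the kernel of $\mathcal H$.

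If $r_i=0$, all of $\mathbb R^3$ is tangent at $x_i$, and the kernel equation there gives $\sum_ja_{ij}\Phi_j=0$. Taking the trace shows that $r_j=0$ for all neighbors. So either every $r_i$ vanishes or none does.

If none does, all $\xi_i$ have the same direction. Summing $L\xi=\Lambda\xi$ over the nodes gives $\sum_i\Lambda_ir_i=0$. Then all $\lambda_i=0$ and $x\in\mathcal C$, which is excluded. Hence $\xi=0$. Inserting a constant unit vector of $\mathbb R^3$ in (2) now gives $\sum_i\Lambda_i\le0$. ∎

### B. Flat points

Such degenerate equilibria do occur, for instance with two agents at the poles of $\|\xi\|^4+z^4=1$. We exclude them by a dynamical argument.

**Proposition 10.** *Each equilibrium $x^*$ as in Proposition 9 has a neighborhood $\mathcal U$ with the following property. The set $\mathcal B$ of points whose forward trajectories stay in $\mathcal U$ and satisfy $\xi(t)\to0$ is null.*

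*Proof.* Let $s\in\mathbb R^N$ collect the first coordinates of the $\xi_i$. By connectedness there is $\gamma>0$ such that $\langle s,Ls\rangle\ge\gamma\|s\|^2$ whenever $\min s\le0\le\max s$.

For small $\varepsilon>0$, choose $\mathcal U$ on which $\|\Lambda\|\le\varepsilon$, $\|s\|\le\varepsilon$, and
$$\langle\dot x-\dot{\tilde x},x-\tilde x\rangle\le\varepsilon\|x-\tilde x\|^2.$$
The last condition can be met because $\mathcal H\ge0$ at $x^*$ and $x-\tilde x$ is nearly tangent there. The constants below do not depend on $\varepsilon$.

By (8), $\min s$ is nondecreasing once it is positive, and the same holds for $-s$. A trajectory from $\mathcal B$ therefore has $\min s\le0\le\max s$ at all times. It follows that $\|s(t)\|\le\varepsilon e^{-(\gamma-\varepsilon)t}$.

Take two such trajectories at initial distance $\Delta$. Their distance at time $t$ is at most $\Delta e^{\varepsilon t}$. Thus $w=s-\tilde s$ satisfies
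$$\dot w=-Lw+f,\qquad\|f(t)\|\le\varepsilon\|w(t)\|+C\varepsilon\Delta e^{-(\gamma-2\varepsilon)t}.$$
The norm $\|w\|_*=\sup_{t\ge0}e^{\gamma t/2}\|w(t)\|$ is finite. Let $\bar w$ be the orthogonal projection of $w$ on the constant vectors. Integrating $\bar w$ from infinity and $w-\bar w$ from zero gives
$$\|\bar w\|_*\le\tfrac2\gamma\|f\|_*,\qquad\|w-\bar w\|_*\le\Delta+\tfrac2\gamma\|f\|_*.$$
Also $\|f\|_*\le\varepsilon\|w\|_*+C\varepsilon\Delta$. For small $\varepsilon$ these inequalities yield $\|\bar w(0)\|\le C'\varepsilon\Delta$.

Use the orthogonal projection onto $T_{x^*}\mathcal M^N$ as a chart. Since $\xi=0$ at $x^*$, the mean of $s$ is a linear coordinate in this chart. If $\mathcal U$ is small, two points that differ only in this coordinate have $\Delta\le2\|\bar w(0)\|$. When $2C'\varepsilon<1$, the Borel set $\mathcal B$ therefore meets each corresponding coordinate line at most once. It is null by Fubini's theorem. ∎

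*Proof of Theorem 5.* By (F1) and (F2), it suffices to consider trajectories that converge to the equilibria of Proposition 9. Cover these equilibria by countably many neighborhoods from Proposition 10. Each such trajectory lies in one of the null sets $\mathcal B$ at some integer time. The flow consists of diffeomorphisms, so their initial conditions form a null set. ∎

## VI. Surfaces

Let $\mathcal M\subset\mathbb R^3$ be homeomorphic to a sphere, with metric $g$ and area form $\omega$. Vector fields act on tensors by the Lie derivative.

### A. Conformal fields

**Lemma 11.** *Let $\mathcal L=\sum_{k\ge1}X_k^2+X_0$, with all $X_k\in\mathfrak g$, satisfy $\mathcal L\rho\le0$. Then $\mathcal L\omega=0$. Moreover, $\mathcal L\rho\equiv0$ if and only if $X_k\rho\equiv0$ for all $k\ge1$.*

*Proof.* Elements of $G$ multiply $g$ and $\omega$ by the same factor. Hence, for any operator of this form, $\mathcal Lg=fg$ and $\mathcal L\omega=f\omega$ with the same function $f$. Expanding $\mathcal L\rho\le0$ at the diagonal gives $f\le0$. The form $\mathcal L\omega$ is exact, so $f=0$.

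In a global conformal coordinate $w$, the measure $\Omega=d^2w\,d^2\tilde w/|w-\tilde w|^4$ on pairs is $G$ invariant. The function $\rho^2$ and its derivatives along $\mathfrak g$ vanish to fourth order on the diagonal, so they are $\Omega$-integrable. Invariance gives $\int\mathcal L(\rho^2)\,d\Omega=0$, that is,
$$\sum_{k\ge1}\int(X_k\rho)^2d\Omega=-\int\rho\,\mathcal L\rho\,d\Omega.$$
This proves the second claim. ∎

### B. Sufficiency in Theorem 7

At an equilibrium, $\sum_{k\ge1}\mathcal H(X_k)=\mathcal LV$. For a strict certificate this is negative outside $\mathcal C$, so $\mathcal M$ is synchronizing by (F1) and (F2).

Now let $\mathcal L$ be any certificate, and suppose that $x\notin\mathcal C$ is a local minimizer. Let $\mathfrak h$ be the Lie algebra generated by $X_0,\dots,X_m$, and let $G'$ be the corresponding connected group. The analytic function $f(h)=V(hx)$ on $G'$ satisfies $\mathcal Lf\le0$ and has a local minimum at the identity.

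By the strong maximum principle [16], this minimum propagates along short concatenations of integral curves of $X_0,\pm X_1,\dots,\pm X_m$. These fields generate $\mathfrak h$, so the points reached contain an open subset of $G'$ [17]. By analyticity, $V(hx)=V(x)>0$ for all $h\in G'$.

A parabolic flow sends all points to a single point, so $\mathfrak h$ contains no parabolic field. If it contains a loxodromic field, hyperbolic ones included, then both fixed points of that field are occupied by agents. Otherwise $V$ would tend to zero along its flow in one time direction. The same holds for all conjugates of the field under the connected group $G'$. Hence $G'$ fixes both points and lies in a group isomorphic to $\mathbb C^*$.

If instead all nonzero fields in $\mathfrak h$ are elliptic, then $\mathfrak h$ is conjugate to a subalgebra of $\mathfrak{su}(2)$, and $G'$ lies in a compact group.

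In either case, integrate $(\mathcal L\rho)(hy,h\tilde y)$ over the containing group against Haar measure. The result is zero. For $\mathbb C^*$ we take $y,\tilde y$ different from the fixed points, so that $\rho(hy,h\tilde y)$ and its derivatives decay exponentially at both ends. Since $\mathcal L\rho\le0$, we obtain $\mathcal L\rho\equiv0$, a contradiction. By (F3), all stable equilibria lie in $\mathcal C$. ∎

### C. Necessity in Theorem 7

Suppose that there is no certificate. We build a graph from two parts. A fine grid keeps the configuration close to a conformal map, and weak additional edges stop it from drifting along $G$.

*Step 1: the additional edges.* Let $K\subset G$ be the compact group of maps preserving $\rho$. They are restrictions of Euclidean isometries. Let $\mathfrak p\subset\mathfrak g$ be a complement of its Lie algebra $\{X:X\rho\equiv0\}$, equipped with a Euclidean norm. In $C(\mathcal M^2)$ consider
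$$\mathcal A=\Big\{\sum_kX_k^2\rho:X_k\in\mathfrak p,\ \sum_k\|X_k\|^2=1\Big\},\qquad\mathcal N=\{X\rho-f:X\in\mathfrak g,\ f\ge0\}.$$
The set $\mathcal A$ is compact and convex. By Lemma 11, the finite-dimensional space $\mathfrak g\rho$ contains no nonzero function of one sign, so the cone $\mathcal N$ is closed. By the same lemma, a common element of $\mathcal A$ and $\mathcal N$ would give a certificate.

The Hahn–Banach theorem now gives a measure $\sigma\ge0$ with $\int X\rho\,d\sigma=0$ for $X\in\mathfrak g$ and $\int X^2\rho\,d\sigma>0$ for $0\ne X\in\mathfrak p$. Thus
$$W(f)=\tfrac12\int\|f(y)-f(\tilde y)\|^2d\sigma$$
exceeds $W(\mathrm{id})$ on $\mathcal O\setminus K$. Here $\mathcal O=K\exp(\mathfrak b)$ is a compact neighborhood of $K$ in $G$, with $\mathfrak b$ a small closed ball in $\mathfrak p$.

*Step 2: maps of low energy.* Let $E(f)=\frac12\int\|df\|^2\omega$ on $H^1(\mathcal M;\mathcal M)$. The degree is an integer-valued continuous function on this space, since smooth maps are dense [18]. A map of degree one has $E(f)\ge\int f^*\omega=E(\mathrm{id})$. If equality holds, it is weakly holomorphic and weakly harmonic, hence smooth [19], and so belongs to $G$.

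Write $\operatorname{dist}f$ for the $L^2$ distance from $f$ to $K$. We claim that there is $\delta>0$ such that
$$\operatorname{dist}f\le\delta,\quad E(f)\le E(\mathrm{id})\quad\Longrightarrow\quad f\in\mathcal O.\tag{9}$$
Otherwise, after composition with elements of $K$, there are counterexamples converging to $\mathrm{id}$ in $L^2$. The energy bound makes this convergence strong in $H^1$. They eventually have degree one, and so lie in $G$. A divergent sequence in $G$ has a subsequence tending almost everywhere to a constant. They therefore converge to $\mathrm{id}$ in $G$, a contradiction.

In particular, constant maps have $\operatorname{dist}>\delta$. Replace $\sigma$ by a weakly close measure with continuous positive density. We retain
$$W>W(\mathrm{id})\quad\text{on the compact set }\{f\in\mathcal O:\operatorname{dist}f=\delta\},\tag{10}$$
and $W$ is now continuous in $L^2$.

*Step 3: the grid.* Identify $\mathcal M$ minus two points conformally with $\mathbb R\times(\mathbb R/2\pi\mathbb Z)$. Take as nodes the square grid of spacing $2\pi/j$ on $|t|\le2\pi j$. Let $E_j$ be its disagreement function with unit weights. Extend a configuration $x$ to a map $\bar x$ by using the value at the nearest node. Then $W(\bar x)$ is also a disagreement function.

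The configuration $\iota_j$ that places each agent at its own node satisfies $\bar\iota_j\to\mathrm{id}$ and $E_j(\iota_j)\to E(\mathrm{id})$, by convergence of Riemann sums.

If $E_j(x^j)$ is bounded, then a subsequence of $\bar x^j$ converges in $L^2(\mathcal M)$ to some $f\in H^1(\mathcal M;\mathcal M)$ with $E(f)\le\liminf E_j(x^j)$. To see this, cut each square into two triangles. The piecewise affine interpolant has Dirichlet energy at most $E_j(x^j)$, and differs from $\bar x^j$ by $O(1/j)$ in $L^2$ on the grid region. Apply Rellich's theorem on finite cylinders. All maps are bounded, and the two punctures are removable for $H^1$.

*Step 4: trapping.* Let $\Sigma_j=\{x:\operatorname{dist}\bar x=\delta\}$. Step 3 and (9) give
$$\varepsilon_j:=\max\{0,\,E_j(\iota_j)-\min\nolimits_{\Sigma_j}E_j\}\to0.$$
Put $\eta_j=\sqrt{\varepsilon_j}+1/j$ and $V_j(x)=E_j(x)+\eta_jW(\bar x)$.

Suppose that $V_j(x^j)\le V_j(\iota_j)$ with $x^j\in\Sigma_j$, for infinitely many $j$. Then
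$$\limsup E_j(x^j)\le E(\mathrm{id}),\qquad W(\bar x^j)\le W(\bar\iota_j)+\varepsilon_j/\eta_j.$$
A limit $f$ lies in $\mathcal O$ by (9), and has $\operatorname{dist}f=\delta$ and $W(f)\le W(\mathrm{id})$. This contradicts (10).

For large $j$, the open set
$$\{x:\operatorname{dist}\bar x<\delta,\ V_j(x)<\min\nolimits_{\Sigma_j}V_j\}$$
is therefore nonempty. It is forward invariant and its closure misses $\mathcal C$, so $\mathcal C$ is not AGAS. It also contains a local minimizer of $V_j$, which is stable by (F3). ∎

### D. Surfaces of revolution

*Proof of Theorem 8.1.* The surface is homeomorphic to a sphere [4], and has a certificate by Theorem 7. Parametrize it by $(re^{i\theta},z)$ with $r'^2+z'^2=r^2$, so that $\zeta=t+i\theta$ is a conformal coordinate. Then $u=r'/r\in[-1,1]$ tends to $\mp1$ as $t\to\pm\infty$.

A conformal field has the form $X=\operatorname{Re}\chi\,\partial_t+\operatorname{Im}\chi\,\partial_\theta$, where $\chi$ is a complex combination of $e^{-\zeta},1,e^\zeta$. For $f=f(t)$,
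$$X^2f=(\operatorname{Re}\chi)^2f''+\operatorname{Re}(\chi\chi')f'.$$
The mean of $\chi\chi'$ over $\theta$ is zero. The mean of $(\sum_{k\ge1}X_k^2-X_0)f$ is thus $Df''+\beta f'$, where $\beta$ is constant and
$$D=A_+e^{2t}+A_-e^{-2t}+B\ge0,\qquad A_\pm\ge0.$$
Testing $\mathcal L\omega=0$ against functions with compactly supported $f'$ gives
$$(Dr^2)'=\beta r^2.\tag{11}$$

If $D$ has a zero, then $D'$ vanishes there too, so (11) forces $\beta=0$ and $D\equiv0$. All $X_k$ with $k\ge1$ are then multiples of $\partial_\theta$, contrary to Lemma 11. Hence $D>0$ and $u=(\beta-D')/2D$.

If $A_+A_-=0$, the limits of $u$ force $u=-\tanh(t-t_0)$, which is a sphere. Otherwise shift $t$ and scale $\mathcal L$ so that $A_\pm=\frac12$. This gives the formula for $u$ in (6), with $p=B+\beta/2$ and $q=B-\beta/2$. The bound $|u|\le1$ yields $p,q\ge0$, so $z'$ never vanishes. If $p$ or $q$ is zero, then $|z-z_0|$ is comparable to $r^3$ at a pole, which is impossible for a smooth surface of revolution. ∎

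*Proof of Theorem 8.2.* Put $B=(p+q)/2$, $b=1+B$, $\beta=p-q$ and $D=\cosh2t+B$. Let $X_1,X_2,X_3,X_0$ correspond to
$$\chi=\sqrt2\sinh\zeta,\quad-i\sqrt2\cosh\zeta,\quad\sqrt b,\quad-\beta.$$
On functions of one point, $\sum_{k\ge1}X_k^2=D\partial_t^2+2\cosh^2t\,\partial_\theta^2$. Equation (6) gives (11), hence $\mathcal L\omega=0$ and $\mathcal Lg=0$.

With $y$ the position vector, set $\Phi=(X_1y,X_2y,X_3y)$ and $Z=-\mathcal Ly=(P(t)e^{i\theta},Q(t))$. Then
$$F:=\tfrac12\mathcal L\rho=\|\Phi-\tilde\Phi\|^2-\langle Z-\tilde Z,y-\tilde y\rangle,\qquad\|d\Phi\|^2=\langle dZ,dy\rangle.\tag{12}$$
A tilde denotes evaluation at $\tilde y$, and the second identity expresses $\mathcal Lg=0$. We must show that $F<0$ off the diagonal.

*Near the sphere.* For $p=q=1$ and radius $1/\sqrt2$, the three fields are the tangential projections of an orthonormal basis, and (12) gives $F=-2\rho^2$. For all $p,q$, the symmetric function $F$ has vanishing second-order jet on the diagonal, so it vanishes there to fourth order. It depends smoothly on $(p,q)$. Hence $F/\rho^2$ stays uniformly negative near $(1,1)$.

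*The case $p=q=B$.* Normalize $r=D^{-1/2}$, and put
$$\alpha=1-B^2,\qquad k=2B+\alpha r^2,\qquad\nu=\alpha r^2/k.$$
Then $v^2=kr^2$, $v'=(1+\nu)uv$ and $u'=-(1+\nu)v^2$. Up to a linear isometry, $\Phi$ has the five components $r\varphi_le^{ij_l\theta}$, where $(j_l)=(2,0,0,1,1)$ and
$$\varphi_1=\cosh t+u\sinh t,\quad\varphi_2=\varphi_1-2\cosh t,\quad\varphi_3=\sqrt b\,v,\quad\varphi_4=\sqrt b\,u,\quad\varphi_5=\sqrt2\,v\sinh t.$$
Note that $\varphi_1=br^2\cosh t>0$ and $2\varphi_1^2=\alpha r^2+bv^2$.

The second identity in (12), applied to $\partial_\theta$, gives $P=r\sum_lj_l^2\varphi_l^2$. As a function of the difference $\vartheta$ of the two longitudes,
$$F(\vartheta)=F(0)-r\tilde r(1-\cos\vartheta)\sum_lj_l^2(\varphi_l-\tilde\varphi_l)^2-4r\tilde r\varphi_1\tilde\varphi_1(1-\cos\vartheta)^2.$$
It therefore suffices to treat two distinct points on one meridian.

Parametrize the arc between them by $z$, over an interval of length $h$. Let $\eta$ be $r$ minus its affine interpolant on this interval. Strict convexity gives $0<\eta\le r$ in the interior. Put $\phi=r\varphi$ and $\psi=(\varphi_1,\varphi_1,\varphi_3,\varphi_4,\varphi_5)$. The Cauchy–Schwarz inequality and (12) give
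$$\|\phi-\tilde\phi\|^2\le h\int\|(\phi-\eta\psi)_z\|^2dz,\qquad\langle Z-\tilde Z,y-\tilde y\rangle=h\int\big(\|\phi_z\|^2-\eta_zP_z\big)dz.$$
Subtract and integrate by parts, using that $\eta$ vanishes at both ends and $\eta_{zz}=r_{zz}$. Since $\eta\le r$,
$$F(0)\le-h\int\eta\big(P_{zz}-2\langle\psi,\phi_{zz}\rangle+r_{zz}\|\psi\|^2-\eta\|\psi_z\|^2\big)dz\le-h\int\eta S\,dz,\tag{13}$$
where
$$S=(P-r\|\psi\|^2)_{zz}+r\|\psi_z\|^2+4\varphi_1(r\cosh t)_{zz}.$$

To evaluate $S$, note that $P-r\|\psi\|^2=\alpha r^3$. For any $f(t)$,
$$rv^2(rf)_{zz}=f''-\nu uf'-(1+\nu)f.$$
Differentiation also gives
$$2\varphi_1'^2+\varphi_4'^2=\alpha r^2+(b+2\nu)v^2,\qquad\varphi_3'^2+\varphi_5'^2=\nu\alpha r^2+(b+2\nu B)v^2.$$
Consequently
$$rv^2S=3\alpha r^2(2u^2-1-\nu)+(1+\nu)(\alpha r^2+2bv^2)-2\nu(\alpha r^2+bv^2),$$
which simplifies to
$$S=\frac2r\,T(k),\qquad T(k)=1+7B-3k+\frac{4B\alpha}{k^2}.$$

The variable $k$ lies between $2B$ and $b$, where
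$$T(2B)=1+\frac1B,\qquad T(b)=\frac{6B-2}{1+B}.$$
The function $T$ is strictly decreasing if $\alpha\ge0$, and concave if $\alpha\le0$. For $B\ge1/3$, it follows that $S>0$ except possibly at the equator. Hence $F(0)<0$. By Fatou's lemma, the bound (13) extends to pairs containing a pole. The certificate is strict. ∎

### E. Ellipsoids

*Proof of Theorem 8.3.* Spheres are synchronizing. On a synchronizing spheroid, take $r$ even in $t$ and add (11) to its reflection. This shows that $r^{-2}$ is affine in $\cosh2t$, so $1-u^2$ is a polynomial in $r$. For semi-axes $a,a,a'$, however,
$$1-u^2=\frac{a'^2r^2}{a^4+(a'^2-a^2)r^2}.$$
Hence $a=a'$.

Now let the squared semi-axes be $a_1<a_2<a_3$, and suppose that there is a certificate. Average it over the group of coordinate reflections. An invariant conformal field vanishes at all six vertices, and a nonzero one has at most two zeros. We may thus assume $X_0=0$.

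Jacobi's coordinates [20, §3.5] give a doubly periodic holomorphic map from the plane $\zeta=s+i\tau$ onto $\mathcal M$. It is simply branched over the four umbilics and is even about each branch point $\zeta_0$. In these coordinates
$$\omega=(\mu(\tau)-\lambda(s))\,ds\wedge d\tau,\qquad ds^2=\frac{\lambda\,d\lambda^2}{4\prod_j(\lambda-a_j)},$$
with $\lambda,\mu$ analytic. Each $X_k$ is represented by a meromorphic function $\chi_k(\zeta)$ that is odd about $\zeta_0$ and has at most a simple pole there. Its residue $c_k$ is zero exactly when $X_k$ vanishes at the corresponding umbilic.

Put $J=\sum_k\chi_k^2$. The equation $\mathcal L\omega=0$ says that $f=\mu-\lambda$ solves
$$\partial\big(J\partial f+\tfrac12J'f\big)+2\,\partial\bar\partial\Big(f\sum_k\chi_k\bar\chi_k\Big)+\bar\partial\big(\bar J\bar\partial f+\tfrac12\bar J'f\big)=0.\tag{14}$$
Let $s,\tau$ be complex, so that $\zeta$ and $\bar\zeta=s-i\tau$ are independent. The coefficients of (14) are then meromorphic on $\mathbb C^2$.

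Continue $\lambda(s)$ along a path on which $\lambda$ approaches $0$ and avoids the $a_j$. At the endpoint $s_0$, it is a power series in $(s-s_0)^{2/3}$ with nonzero linear term. A turn around $s_0$ gives a second branch, and (14) holds for both. Their difference
$$\psi(s)=(s-s_0)^{2/3}(C+o(1)),\qquad C\ne0,$$
therefore solves (14) for $s$ in a slit disc at $s_0$. Since $\psi$ does not depend on $\tau$, it solves (14) for all complex $\tau$.

Expand (14), with $f=\psi$, in powers of $\zeta-\zeta_0$ at a generic value of $\bar\zeta$ in this domain. A pole of $J$ at $\zeta_0$ would be double, and would produce an uncancelled pole of order four. So $J$ is regular there. The coefficient of $(\zeta-\zeta_0)^{-2}$ then shows that
$$\psi\big((\zeta_0+\bar\zeta)/2\big)\sum_kc_k\bar\chi_k(\bar\zeta)$$
is constant in $\bar\zeta$. The sum is meromorphic, while $\psi$ has fractional order at $s_0$. The sum must therefore vanish identically. Its residue at $\bar\zeta_0$ is $\sum_k|c_k|^2$.

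Thus every $X_k$ vanishes at all four umbilics, and is zero. This contradicts $\mathcal L\rho\not\equiv0$. By Theorem 7, the ellipsoid is not synchronizing. ∎
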